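\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\one}{\mathbf{1}}
\newcommand*{\dd}{\,\mathrm{d}}
\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\head}[1]{\medskip\noindent{\bf #1}\ \,}

\title{Short Proofs \\ for Variational Problems on Graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, elementary proof that every graphon $W$ of edge density $p \ge 2/3$ satisfies $t(C_m,W) \ge p^m - p(1-p)^{m-1}$ for all odd $m \ge 3$. This theorem of Im, Kim, and Yang is the first of three that Kim, Baek, Lee, and Yang report as outcomes of their neural search over graphons. Its existing proof uses a spectral excursion expansion, Dirichlet averaging, and a moment inequality for Gamma distributions. Ours differentiates the cycle density along the line from $W$ to $W-1$ and applies the Cauchy--Schwarz inequality. We also simplify the proofs of the other two theorems. The bound for chordal graphs is obtained without entropy, and the bipodality of upper-tail optimisers is obtained without the structure theorem of Kenyon, Radin, Ren, and Sadun.
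\end{abstract}

\section{Introduction}\label{sec:introduction}

Numerical search has become a productive source of conjectures in extremal graph theory. \citet{source} trained neural networks on two families of optimisation problems over graphons: \textbf{(P1)} minimising the density of a fixed graph at a given edge density, and \textbf{(P2)} minimising relative entropy at a given subgraph density. The graphons they found led to three theorems, collected in their Appendix~D. In this paper, we look for simple reasons why those theorems hold.

Our main subject is the first of them. \citet{goodman} showed that edge density $p$ forces triangle density at least $p(2p-1)$, and \citet{bennett} proved the analogous bound for the five-cycle. \citet{im} extended both results in the dense range, proving that
\begin{equation}\label{eqn:main}
t(C_m,W) \,\ge\, p^m - p(1-p)^{m-1}
\end{equation}
for every odd $m \ge 3$ and every graphon $W$ of edge density $p \ge 2/3$. This is easy when all degrees are equal, so the task is to control the effect of unequal degrees. The existing proof expands that effect exactly. The expansion produces polynomials in up to $(m-1)/2$ spectral variables, and each of them must be shown to be nonnegative.

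We keep track of a single number instead, the variance $\sigma^2$ of the degrees. The proof has three steps. First, the sum of the cycle densities of $W$ and $1-W$ is an integral of squared norms, so it exceeds its value for regular graphons by at least $A\sigma^2$, with $A$ explicit. Second, the cycle density of $1-W$ is at most $(1-p)^{m-1} + B\sigma^2$, with $B$ explicit. Third, $A > B$ when $p \ge 2/3$. The whole argument is in \S\ref{sec:cycles}. It uses no eigenvalues, no approximation by step graphons, and no earlier result on subgraph densities.

The other two theorems are treated independently. For chordal graphs in \textbf{(P1)}, one application of Jensen's inequality replaces the entropy calculation of \citet{kim}, and the resulting lemma also gives the clique recurrence that finishes the proof (\S\ref{sec:chordal}). For \textbf{(P2)}, the proof of \citet{lim} imports the two-block structure from a theorem of \citet{krrs}. We derive it directly: almost every row of an optimal graphon minimises one functional, and this functional has at most two minimisers (\S\ref{sec:bipodal}). Appendix~\ref{sec:related} records which ideas come from earlier work.

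\section{Background}\label{sec:background}

Graphs are finite and simple. We write $K_n$ and $C_n$ for the clique and the cycle on $n$ vertices, and $P_n$ for the path with $n$ \emph{edges}. A \emph{kernel} is a bounded symmetric measurable function $K : [0,1]^2 \to \R$, and a \emph{graphon} is a kernel with values in $[0,1]$. Functions that agree almost everywhere are identified. The \emph{homomorphism density} of a graph $H$ in $K$ is
\[
t(H,K) \,\coloneqq\, \int_{[0,1]^{V(H)}} \prod_{\{i,j\} \in E(H)} K(x_i,x_j) \dd x .
\]
The operator $(T_K f)(x) \coloneqq \int_0^1 K(x,y) f(y) \dd y$ on $L^2[0,1]$ is self-adjoint. With $\one$ the constant function, the definition and the Cauchy--Schwarz inequality give
\[
t(P_n,K) = \langle \one, T_K^n \one \rangle,
\qquad
\|T_K\| \le \|K\|_2 .
\]

\head{Multipartite graphons.}
Let $W_k$ be the graphon with $k$ parts of equal measure that is $0$ inside the parts and $1$ between them. Then $t(H,W_k)$ is the probability that a uniformly random $k$-colouring of $H$ is proper. In particular, $W_k$ has edge density $p = 1-1/k$, and for odd $m$,
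\begin{equation}\label{eqn:turan}
t(C_m,W_k) = \frac{(k-1)^m - (k-1)}{k^m} = p^m - p(1-p)^{m-1}.
\end{equation}

\head{Chordal graphs.}
A graph is \emph{chordal} if all its induced cycles are triangles. We use the standard \emph{running intersection property} \citep{blair}: the maximal cliques of a chordal graph can be listed as $Q_1,\dots,Q_N$ so that, for each $i \ge 2$, the set $S_i \coloneqq Q_i \cap (Q_1 \cup \dots \cup Q_{i-1})$ lies in a single earlier clique. We put $S_1 \coloneqq \emptyset$.

\head{The upper-tail problem.}
Let $H$ be $d$-regular with $d \ge 2$, with $v$ vertices and $e = vd/2$ edges, and let $0<q<r<1$. Put $J_q(w) \coloneqq w \log\frac{w}{q} + (1-w)\log\frac{1-w}{1-q}$. The upper-tail problem of \citet{cv} is to
\begin{equation}\label{eqn:uppertail}
\text{minimise}\quad h_q(W) \coloneqq \int J_q(W)
\quad\text{subject to}\quad t(H,W) \ge r^{e}.
\end{equation}
Define
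\[
\beta_{q,r} \coloneqq \frac{J_q'(r)}{d\,r^{d-1}} > 0,
\qquad
g_{q,r}(w) \coloneqq J_q(w) - J_q(r) - \beta_{q,r}(w^d - r^d),
\]
so that $g_{q,r}(r) = g_{q,r}'(r) = 0$. In \S\ref{sec:bipodal} only, we use three facts from \citet{lz}. First, the minimum in \eqref{eqn:uppertail} is attained. Second, by the generalised H\"older inequality,
\begin{equation}\label{eqn:holder}
t(H,W) \ge r^e \quad\Longrightarrow\quad \int W^d \ge r^d .
\end{equation}
Third, the constant graphon $r$ is a minimiser if and only if $g_{q,r} \ge 0$ on $[0,1]$. The \emph{phase boundary} $q_c(r) \in (0,r)$ is the threshold for this condition: it holds for $q > q_c(r)$ and fails for $q < q_c(r)$.

\section{Odd cycles by interpolation}\label{sec:cycles}

\begin{theorem}[{\citealp{im}; \citealp[Theorem~D.1]{source}}]\label{thm:cycles}
Inequality \eqref{eqn:main} holds for every odd $m \ge 3$ and every graphon $W$ of edge density $p \ge 2/3$. Consequently, for each integer $k \ge 3$, no graphon of edge density $1-1/k$ has smaller $C_m$-density than $W_k$.
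\end{theorem}

Write $m = 2\ell+1$. For a graphon $W$ of edge density $p$, put
\[
U \coloneqq 1-W, \qquad u \coloneqq 1-p, \qquad \xi \coloneqq T_W\one - p\one, \qquad \sigma^2 \coloneqq \|\xi\|_2^2 .
\]
Thus $\xi$ is the centred degree function, and $\langle \one,\xi\rangle = 0$. Our two constants are
\[
A_\ell(u) \coloneqq \frac{\ell(2\ell+1)}{2\ell-1}\bigl((1-u)^{2\ell-1} + u^{2\ell-1}\bigr),
\qquad
B_\ell(u) \coloneqq u^{\ell-1}\sum_{j=0}^{2\ell-2}(j+1)\,u^{j/2},
\]
where $0^0 = 1$. The first two lemmas hold at every edge density.

\begin{lemma}\label{lem:gain}
$t(C_m,W) + t(C_m,U) \,\ge\, p^m + u^m + A_\ell(u)\,\sigma^2$.
\end{lemma}
\begin{proof}
Deleting any one of the $m$ edges of $C_m$ leaves $P_{2\ell}$, so the product rule gives $\frac{\mathrm{d}}{\mathrm{d}s}\, t(C_m,W-s) = -m\, t(P_{2\ell},W-s)$. Since $m$ is odd, $t(C_m,W-1) = -t(C_m,U)$. Hence
\begin{equation}\label{eqn:interpolation}
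t(C_m,W) + t(C_m,U) \,=\, m\int_0^1 t(P_{2\ell},W-s) \dd s \,=\, m\int_0^1 \|T_{W-s}^{\ell}\one\|_2^2 \dd s .
\end{equation}
Every self-adjoint $T$ satisfies $\|T^\ell\one\|_2 \ge \|T\one\|_2^\ell$. Indeed,
\[
\|T^j\one\|_2^2 = \langle T^{j-1}\one, T^{j+1}\one\rangle \le \|T^{j-1}\one\|_2\,\|T^{j+1}\one\|_2,
\]
so unless $T\one = 0$, the ratios $\|T^{j+1}\one\|_2/\|T^j\one\|_2$ are nondecreasing, and the first is $\|T\one\|_2$. As $T_{W-s}\one = (p-s)\one + \xi$, we obtain
\[
\|T_{W-s}^{\ell}\one\|_2^2 \,\ge\, \bigl((p-s)^2 + \sigma^2\bigr)^\ell \,\ge\, (p-s)^{2\ell} + \ell\,(p-s)^{2\ell-2}\sigma^2 .
\]
Insert this in \eqref{eqn:interpolation} and use $\int_0^1 (p-s)^{2j}\dd s = (p^{2j+1}+u^{2j+1})/(2j+1)$.
\end{proof}

\begin{lemma}\label{lem:loss}
$t(C_m,U) \,\le\, t(P_{m-1},U) \,\le\, u^{m-1} + B_\ell(u)\,\sigma^2$.
\end{lemma}
\begin{proof}
The first inequality holds because $0 \le U \le 1$. For the second, divide $x^{2\ell}$ by $(x-u)^2$:
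\[
x^{2\ell} = u^{2\ell} + 2\ell\, u^{2\ell-1}(x-u) + (x-u)^2\sum_{j=0}^{2\ell-2}(j+1)\,u^j x^{2\ell-2-j}.
\]
Substitute $T_U$ for $x$. Since $(T_U - u)\one = -\xi$ is orthogonal to $\one$,
\[
\langle \one, T_U^{2\ell}\one\rangle = u^{2\ell} + \sum_{j=0}^{2\ell-2}(j+1)\,u^j\,\langle \xi, T_U^{2\ell-2-j}\xi\rangle .
\]
Now $\|T_U\|^2 \le \int U^2 \le u$, so the $j$th inner product is at most $u^{\ell-1-j/2}\sigma^2$.
\end{proof}

\begin{lemma}\label{lem:compare}
$A_\ell(u) > B_\ell(u)$ for all $\ell \ge 1$ and $0 \le u \le 1/3$.
\end{lemma}
\begin{proof}
On this interval $A_\ell$ is nonincreasing and $B_\ell$ is nondecreasing, so we may take $u = 1/3$. After multiplication by $3^{\ell-1}$, the two sides become
\[
a_\ell = \frac{\ell(2\ell+1)}{2\ell-1}\cdot\frac{2^{2\ell-1}+1}{3^\ell},
\qquad
b_\ell = \sum_{j=0}^{2\ell-2}(j+1)\,3^{-j/2}.
\]
For $\ell \ge 4$, we have $a_\ell > \frac{\ell}{2}(4/3)^\ell > 6 > (1-3^{-1/2})^{-2} > b_\ell$. The remaining cases are
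\[
a_1 = 3 > 1 = b_1,
\qquad
a_2 = \frac{10}{3} > 2 + \frac{2}{\sqrt3} = b_2,
\qquad
a_3 = \frac{77}{15} > 5 > \frac{23+10\sqrt3}{9} = b_3 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycles}]
Since $u^m - u^{m-1} = -pu^{m-1}$, Lemmas~\ref{lem:gain} and~\ref{lem:loss} give
\begin{equation}\label{eqn:surplus}
t(C_m,W) \,\ge\, p^m - p(1-p)^{m-1} + \bigl(A_\ell(u) - B_\ell(u)\bigr)\sigma^2 .
\end{equation}
The last term is nonnegative by Lemma~\ref{lem:compare}. The claim about $W_k$ follows from \eqref{eqn:turan}.
\end{proof}

The same three lemmas give the stronger inequality of \citet[Theorem~1.2]{im}: for $p \ge 2/3$,
\begin{equation}\label{eqn:common}
t(C_m,W) + t(C_m,U) \,\ge\, p^m + u^m + t(P_{m-1},U) - u^{m-1}.
\end{equation}
Their description of the equality cases in \eqref{eqn:main} is recovered in Appendix~\ref{sec:equality}.

\section{Chordal graphs by Jensen's inequality}\label{sec:chordal}

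\begin{theorem}[{\citealp[Theorem~D.2]{source}}]\label{thm:chordal}
Suppose that $H$ is connected and chordal, and that each of its maximal cliques has exactly $\omega \ge 3$ vertices. If $k \ge \omega$ is an integer, then $t(H,W) \ge t(H,W_k)$ for every graphon $W$ of edge density $1-1/k$.
\end{theorem}

Write $t_j \coloneqq t(K_j,W)$, with $t_0 = t_1 = 1$, and recall the sets $Q_i$ and $S_i$ from \S\ref{sec:background}.

\begin{lemma}\label{lem:glue}
Let $H$ be chordal with all maximal cliques of size $\omega \ge 2$, and let the graphon $W$ be bounded away from $0$. Then $t(H,W) \ge \prod_{i=1}^N (t_\omega/t_{|S_i|})$.
\end{lemma}
\begin{proof}
For a set $S$ of vertices, let $\kappa(x_S) \coloneqq \prod_{\{a,b\}\subseteq S} W(x_a,x_b)$, the product being over pairs of distinct vertices. Let $\mu$ be the symmetric probability law on $[0,1]^\omega$ with density $\kappa/t_\omega$, and put
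\[
Y_i \coloneqq \frac{\kappa(x_{S_i})}{\int \kappa(x_{Q_i}) \dd x_{Q_i\setminus S_i}} .
\]
For $i = 1,\dots,N$ in turn, draw $x_{Q_i\setminus S_i}$ with density $Y_i\,\kappa(x_{Q_i})/\kappa(x_{S_i})$. This is its conditional density under $\mu$ given $x_{S_i}$. Since $S_i$ is empty or lies in an earlier clique, induction shows that every $x_{Q_i}$ has law $\mu$. Thus $x_{S_i}$ has density $\kappa(x_{S_i})/(t_\omega Y_i)$, and $\mathbb{E}[Y_i] = t_{|S_i|}/t_\omega$.

Each edge of $H$ is contained in $Q_i$ but not in $S_i$ for exactly one $i$. The joint density of all the coordinates is therefore $Y_1\cdots Y_N \prod_{\{a,b\}\in E(H)} W(x_a,x_b)$. As $1/(y_1\cdots y_N)$ is convex on $(0,\infty)^N$, Jensen's inequality gives
\[
t(H,W) = \mathbb{E}\Bigl[\frac{1}{Y_1\cdots Y_N}\Bigr] \ge \frac{1}{\mathbb{E}[Y_1]\cdots\mathbb{E}[Y_N]} . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chordal}]
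We show that if $W$ has edge density $1-u$ with $u < 1/(\omega-1)$, then
\begin{equation}\label{eqn:chordal}
t(H,W) \,\ge\, \prod_{i=1}^N\ \prod_{j=|S_i|}^{\omega-1} (1-ju).
\end{equation}
This suffices: colouring the cliques in order shows that, at $u = 1/k$, the right-hand side is $t(H,W_k)$. Replacing $W$ by $\varepsilon + (1-\varepsilon)W$ and letting $\varepsilon \to 0$, we may assume that $W$ is bounded away from $0$. By Lemma~\ref{lem:glue}, it remains to prove the Moon--Moser bound $\rho_j \coloneqq t_{j+1}/t_j \ge 1-ju$, which is an equality for $j = 0,1$.

For $j \ge 2$ and $z \in [0,1]^j$, we have $\sum_a \prod_{b\ne a} z_b \le 1 + (j-1)\prod_b z_b$, because both sides are affine in each variable and the inequality holds on $\{0,1\}^j$. Take $z_b = W(x_b,y)$, multiply by $\kappa(x_1,\dots,x_j)$, and integrate. With $K_{j+1}^-$ denoting $K_{j+1}$ minus an edge, we get
\[
t_j + (j-1)\,t_{j+1} \,\ge\, j\,t(K_{j+1}^-,W) \,\ge\, j\,t_j^2/t_{j-1},
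\]
where the last step is Lemma~\ref{lem:glue} again. This rearranges to $(1-\rho_j)/j \le (1-\rho_{j-1})/(j-1)$. Hence $(1-\rho_j)/j \le 1-\rho_1 = u$.
\end{proof}

\section{Bipodal optimisers by convexity}\label{sec:bipodal}

A graphon is \emph{bipodal}, with parameters $(\gamma,a,b,c)$, if for some set $Z$ of measure $\gamma$ it equals $a$ on $Z\times Z$, equals $b$ between $Z$ and its complement, and equals $c$ elsewhere.

\begin{theorem}[{\citealp{lim}; \citealp[Theorem~D.3]{source}}]\label{thm:bipodal}
Fix a $d$-regular graph $H$ with $d \ge 2$ and a number $r_0 \in (0,1)$ other than $(d-1)/d$. If $(q,r)$ is sufficiently close to $(q_c(r_0),r_0)$ and $q < q_c(r)$, then \eqref{eqn:uppertail} has exactly one minimiser up to relabelling, and this minimiser is bipodal and nonconstant.
\end{theorem}

Put $q_0 \coloneqq q_c(r_0)$, and write $J$, $\beta$, $g$ for $J_{q_0}$, $\beta_{q_0,r_0}$, $g_{q_0,r_0}$. Note that $J_q''(w) = 1/(w(1-w)) \ge 4$ for every $q$.

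\begin{lemma}\label{lem:scalar}
The function $g$ is nonnegative and has exactly two zeros, $r_0$ and some $s_0 \in (0,1)$. At both of them, $g'' > 0$.
\end{lemma}
\begin{proof}
Letting $q \downarrow q_0$ shows that $g \ge 0$. Since $g'$ tends to $-\infty$ at $0$ and to $+\infty$ at $1$, every zero of $g$ is an interior critical point. Let
\[
\chi(w) \coloneqq w^d\Bigl(\frac{g'(w)}{w^{d-1}}\Bigr)' = \frac{1}{1-w} - (d-1)J'(w),
\qquad\text{so that}\qquad
\chi'(w) = \frac{dw-(d-1)}{w(1-w)^2}.
\]
By Rolle's theorem, $\chi$ has at most two zeros and $g'$ has at most three. Three zeros of $g$ would give five of $g'$, so $g$ has at most two.

If $g''$ vanishes at a zero $w$ of $g$, then so does $g'''$, because $g \ge 0$. Then $\chi(w) = \chi'(w) = 0$, so $w = (d-1)/d$ and $\chi > 0$ elsewhere. This makes $w$ the only zero of $g'$, contradicting $g'(r_0) = 0$.

Finally, if $r_0$ were the only zero, we would have $g(w) \ge \eta(w-r_0)^2$ for some $\eta > 0$. But $g_{q,r_0} - g$ is a polynomial of degree at most $d$, divisible by $(w-r_0)^2$, whose coefficients tend to $0$ as $q \to q_0$. Thus $g_{q,r_0} \ge 0$ for some $q < q_0$, contrary to the definition of $q_c$.
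\end{proof}

\begin{lemma}\label{lem:rows}
Let $(q,r) \to (q_0,r_0)$ along a sequence with $q < q_c(r)$, and let $W$ be any minimiser of \eqref{eqn:uppertail} for each term. Then $W$ is eventually bipodal, with $\gamma > 0$ and $(\gamma,b,c) \to (0,s_0,r_0)$.
\end{lemma}
\begin{proof}
\emph{Convergence to a constant.}
Since $h_q(W) \le J_q(r)$ and $J_q \to J$ uniformly,
\[
\int g(W) + \beta\Bigl(\int W^d - r_0^d\Bigr) = h_{q_0}(W) - J(r_0) \le o(1).
\]
The first term on the left is nonnegative, and the second is at least $-o(1)$ by \eqref{eqn:holder}. So both tend to $0$. Every weak limit of the distribution of the values of $W$ is therefore supported on $\{r_0,s_0\}$ and has $d$th moment $r_0^d$. Hence $\|W - r_0\|_2 \to 0$.

\emph{Optimality of the rows.}
Let $D \subseteq [0,1]^2$ be the set where $|W-r_0| \le \frac12\min(r_0,1-r_0)$. The derivatives of $h_q(W+\tau\one_D)$ and $t(H,W+\tau\one_D)$ at $\tau = 0$ tend to $J'(r_0)$ and $e\,r_0^{e-1} > 0$, respectively. Their ratio $\Lambda$ thus tends to $2\beta r_0^{d-e}/v$. For measurable $f : [0,1]\to[0,1]$, define
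\[
\cE(f) \coloneqq \int J_q(f) - \frac{\Lambda}{2}\sum_{i\in V(H)} \int \prod_{j :\, \{i,j\}\in E(H)} f(x_j) \prod_{\{j,k\}\in E(H-i)} W(x_j,x_k) \dd x .
\]
We claim that almost every row $W_x \coloneqq W(x,\cdot)$ minimises $\cE$. Otherwise, there are a function $f$ and a set $X$ of positive measure with $\cE(W_x) > \cE(f)$ for all $x \in X$. Fix $\tau \in \R$, and add $\varepsilon\tau\one_D$ to $W$. Then multiply the measure on $X$ by $1-\varepsilon/|X|$, and add a new block of vertices of mass $\varepsilon$, with row $f$ and value $0$ inside the block. For small $\varepsilon > 0$, this gives a graphon after reparametrising the vertex space by $[0,1]$. The objective changes by $\varepsilon\dot h + O(\varepsilon^2)$ and the $H$-density by $\varepsilon\dot t + O(\varepsilon^2)$, where
\[
\dot h - \Lambda\dot t = 2\Bigl(\cE(f) - \frac{1}{|X|}\int_X \cE(W_x)\dd x\Bigr) < 0,
\]
since the terms in $\tau$ cancel by the choice of $\Lambda$. As $\dot t$ is a nonconstant affine function of $\tau$, we can make it positive and so small that $\dot h < 0$. This contradicts the optimality of $W$.

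\emph{At most two optimal rows.}
Write $\bar f \coloneqq \int f$. The limits of $W$ and $\Lambda$ give
\[
\cE(f) = \int J_q(f) - \beta\bar f^{\,d} + \int_{[0,1]^d} R(y)\, f(y_1)\cdots f(y_d) \dd y,
\]
where $R$ does not depend on $f$ and $\|R\|_2 = o(1)$. By Jensen's inequality, $\cE(f) - \cE(r_0) \ge g(\bar f) - o(1)$ uniformly in $f$. So every minimiser of $\cE$ has mean $r_0 + o(1)$ or $s_0 + o(1)$.

Suppose that two distinct minimisers $f_0,f_1$ have means near the same $w \in \{r_0,s_0\}$. Put $\phi \coloneqq f_1-f_0$ and $f_\theta \coloneqq f_0 + \theta\phi$. For $0<\theta<1$,
\[
\frac{\mathrm{d}^2}{\mathrm{d}\theta^2}\,\cE(f_\theta) \ge I - d(d-1)\bigl(\beta\bar f_\theta^{\,d-2}\bar\phi^{\,2} + \|R\|_2\|\phi\|_2^2\bigr),
\qquad
I \coloneqq \int_{\{\phi\ne0\}} \frac{\phi^2}{f_\theta(1-f_\theta)} .
\]
(We may differentiate under the integral because $f_\theta(1-f_\theta) \ge \theta(1-\theta)\phi^2$.) We have $I \ge 4\|\phi\|_2^2 > 0$, and the Cauchy--Schwarz inequality gives $\bar\phi^{\,2} \le I\int f_\theta(1-f_\theta) \le I\,\bar f_\theta(1-\bar f_\theta)$. The second derivative is therefore at least
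\[
I\bigl(1 - \beta d(d-1)w^{d-1}(1-w) - o(1)\bigr) = I\bigl(w(1-w)\,g''(w) - o(1)\bigr) > 0 .
\]
So $\cE(f_\theta)$ is strictly convex in $\theta$ and cannot be minimal at both endpoints, a contradiction.

Let $Z$ be the set of $x$ whose row has mean near $s_0$. We have shown that $W(x,y)$ depends on $x$ only through whether $x \in Z$. By symmetry the same holds for $y$, so $W$ is bipodal. Since $\int W \to r_0$, we have $\gamma = |Z| \to 0$. Moreover $\gamma > 0$, because the best feasible constant is $r$, which is not optimal when $q < q_c(r)$. The two row means now give $b \to s_0$ and $c \to r_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bipodal}]
By Lemma~\ref{lem:rows}, only uniqueness remains, and we may restrict attention to bipodal graphons with $(\gamma,b,c)$ in any fixed neighbourhood of $(0,s_0,r_0)$. A minimiser has $t(H,W) = r^e$, since otherwise a small step towards the constant $q$ would improve it.

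The $H$-density of a bipodal graphon is a polynomial $c^e + \gamma\, v\, c^{e-d}(b^d-c^d) + O(\gamma^2)$. Its coefficient of $\gamma^2$ is affine in $a$, because two vertices span at most one edge. By the implicit function theorem, for $a \in [0,1]$ and $(\gamma,b,r)$ near $(0,s_0,r_0)$, the constraint determines $c$ near $r_0$ as a smooth function
\begin{equation}\label{eqn:c}
c = r - \frac{2(b^d-r^d)}{d\,r^{d-1}}\,\gamma + O(\gamma^2),
\end{equation}
whose Taylor coefficient of $\gamma^2$ is again affine in $a$. The objective becomes
\[
\gamma^2 J_q(a) + 2\gamma(1-\gamma)J_q(b) + (1-\gamma)^2 J_q(c)
= J_q(r) + 2\gamma\, g_{q,r}(b) + \gamma^2\bigl(J_q(a) + G\bigr),
\]
where $G = G(\gamma,a,b,q,r)$ is smooth, and affine in $a$ when $\gamma = 0$.

We minimise over one variable at a time, with $(\gamma,q,r)$ near $(0,q_0,r_0)$. The function $J_q(a) + G$ has second derivative at least $4 - O(|\gamma|)$ in $a$, and infinite slopes at $0$ and $1$. It thus has a unique minimiser $a \in (0,1)$, and its minimum $G_1(\gamma,b,q,r)$ is smooth by the implicit function theorem. Likewise, since $g'(s_0) = 0 < g''(s_0)$, the function $2g_{q,r}(b) + \gamma G_1$ has a unique minimiser $b$ in a small fixed interval around $s_0$. This minimiser is smooth in $(\gamma,q,r)$ and equals $s_0$ at $(0,q_0,r_0)$. Let $F(\gamma,q,r)$ be the resulting smooth value of the objective.

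At $(q,r) = (q_0,r_0)$ and small $\gamma > 0$, the corresponding graphon $W$ satisfies, by \eqref{eqn:holder},
\[
F(\gamma,q_0,r_0) - J(r_0) \,\ge\, \int g(W) \,\ge\, (1-\gamma)^2 g(c) \,\ge\, \eta\gamma^2
\]
for some fixed $\eta > 0$. The last step uses \eqref{eqn:c}, $s_0 \ne r_0$, and $g''(r_0) > 0$. At $(0,q_0,r_0)$ we have $F = J(r_0)$ and $\partial_\gamma F = 2g(s_0) = 0$. Hence $\partial_\gamma^2 F > 0$ there, and so throughout a neighbourhood. The optimal $\gamma$ is therefore unique. As it is positive, it determines $b$, then $a$, and then $c$.
\end{proof}

\appendix

\section{Related work}\label{sec:related}

The only earlier proof of Theorem~\ref{thm:cycles} for all odd lengths that we know of is that of \citet{im}. We take from them the plan of adding the cycle density of the complement and bounding it by a path density, which leads to \eqref{eqn:common}. They also use the degree variance, to identify the equality cases. They prove \eqref{eqn:common} by passing to step graphons, decomposing traces into excursions, reducing the resulting polynomials to one variable by Dirichlet averaging, and establishing an inequality between moments of shifted Gamma variables. Lemmas~\ref{lem:gain}--\ref{lem:compare} replace all of these steps.

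Without its variance term, Lemma~\ref{lem:gain} is a theorem of \citet{kimlee}, who proved it by Schur convexity and also obtained a stability version. It extends the commonality of odd cycles \citep{sidorenko}. Differentiating a density along a line of kernels is a routine device, and $\|T^\ell\one\|_2 \ge \|T\one\|_2^\ell$ is the usual estimate for walks of even length. Our contribution is the observation that together they give a variance term large enough to pay for the path.

Theorem~\ref{thm:chordal} was stated with a Lean proof by \citet{source}, and \citet{kim} gives a written proof of \eqref{eqn:chordal} for a larger class of graphs. We follow the same outline: a gluing inequality, then the recurrence of \citet{moonmoser}. Lemma~\ref{lem:glue} is the clique case of an inequality of \citet{lee}, whose random embedding we use. Applying convexity directly to the weights of such an embedding is familiar from walk counting \citep{ahl}. The simplification here is more modest than in \S\ref{sec:cycles}: it removes differential entropy, the chain rule, and the accompanying counts of vertices and edges.

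\citet{lim} prove Theorem~\ref{thm:bipodal} by fixing the edge density, applying the bipodality theorem of \citet{krrs}, and continuing its parametrisation analytically across the boundary of its domain. We need neither that theorem nor the continuation. Lemma~\ref{lem:scalar} is the double-tangent picture of \citet{lz}, which Lim et al.\ develop in detail. Deducing uniqueness from quadratic growth in one parameter is also an idea of Lim et al.; their parameter is the edge density. The principle that the rows of an optimal graphon optimise a common functional appears in \citet{radinsadun} under the name \emph{worth}, and is related to the vertex variations of \citet{razborov}. The step that makes it sufficient here is the strict convexity of $\cE$ among all functions whose mean is near a given zero of $g$.

\section{Limitations}\label{sec:limitations}

We prove the three theorems in full as they are stated by \citet{source}, but not every extension found in the related papers. \citet{im} announce \eqref{eqn:main} for $1/2 < p < 2/3$ by different methods, and \citet{kim} reports a Lean proof on that range. Our argument cannot cover all of it, because it proves \eqref{eqn:common}, which Im et al.\ show to fail for $m = 9$ at $p = 501/1000$. We also do not treat the asymptotic expansions of \citet{lim} or their results at the exceptional density $(d-1)/d$. The proofs in this paper have not been formalised.

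\section{Equality in the odd-cycle bound}\label{sec:equality}

\begin{theorem}[{\citealp[Theorem~1.1]{im}}]
For odd $m \ge 3$ and $p \ge 2/3$, equality holds in \eqref{eqn:main} exactly when $W \equiv 1$ or $W$ is a relabelling of $W_k$ for some $k \ge 3$.
\end{theorem}
\begin{proof}
The graphon $W \equiv 1$ gives equality, and so does $W_k$ by \eqref{eqn:turan}. Conversely, suppose that equality holds and $u > 0$. By \eqref{eqn:surplus} and Lemma~\ref{lem:compare}, $\sigma = 0$. Thus almost all degrees of $U$ equal $u$, and the eigenvalues $\lambda_i$ of $T_U$ lie in $[-u,u]$. Lemma~\ref{lem:gain} and the trace formula for cycles \citep{lovasz} give
\[
u^{m-1} \le t(C_m,U) = \sum_i \lambda_i^m \le u^{m-2}\sum_i\lambda_i^2 = u^{m-2}\int U^2 \le u^{m-1}.
\]
Hence $U$ is $\{0,1\}$-valued and every nonzero eigenvalue equals $u$, so that $T_U^2 = uT_U$. In terms of the neighbourhoods $N(x) \coloneqq \{y : U(x,y) = 1\}$, which have measure $u$, this says that $|N(x)\cap N(y)| = u\,U(x,y)$ almost everywhere. For almost every $x$, it follows that almost every $y \in N(x)$ has $N(y) = N(x)$ up to a null set. So $U$ is $1$ on $N(x)\times N(x)$ and $0$ between $N(x)$ and its complement. Removing such sets one at a time partitions $[0,1]$ into $k = 1/u \ge 3$ parts of equal measure, and $W$ is a relabelling of $W_k$.
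\end{proof}

\end{document}
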